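\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\hmu{\hat{\mu}}
\def\bmu{\bar{\mu}}
\def\vmu{\boldsymbol{\mu}}
\def\vhmu{\boldsymbol{\hat{\mu}}}
\def\vw{\boldsymbol{w}}
\def\cO{\mathcal{O}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\eps{\varepsilon}
\def\maub{\texttt{MAUB}}

\title{\bf A Short Analysis of Unimodal Matroid Bandits by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
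We revisit \maub{}, the matroid semi-bandit algorithm of Delage and Gaudel.
They proved that it has logarithmic regret and consults the membership oracle in only $\cO(\log\log T)$ rounds.
Their proof adapts a long case analysis from unimodal bandits.
This paper replaces it with one union bound and a deterministic pigeonhole argument, and leaves the algorithm unchanged.
The shorter proof also gives more: (i) the expected number of rounds that use the oracle is bounded independently of $T$; and (ii) this bound is polynomial in the size of the groundset and in the inverse of the smallest gap between means, with no factor equal to the number of bases.
\end{abstract}

\section{Introduction}

In a matroid semi-bandit, a learner picks in each round a basis of a matroid with $n$ elements and rank $D$, and sees a noisy reward for each element that it picked.
Its regret is measured against the basis $B^*$ of largest mean.
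The classical algorithms \citep{kveton,talebi} run the greedy algorithm in every round, so their number of calls to the membership oracle is linear in the horizon $T$.

\citet{dg} avoid this cost with \maub{}, which keeps an empirically good basis, the \emph{leader}, and explores only by single exchanges from it.
Their main result has three parts (Theorems~5.3 and~5.4 and Corollary~5.5 of their paper). In expectation,
\begin{enumerate}[label=(\Roman*)]
\item each suboptimal basis is the leader in $\cO(\log\log T)$ rounds;
\item the regret is $\cO\big(\sum_{e\notin B^*}8\log T/\Delta_e\big)$;
\item the oracle is used in $\cO\big(|\cB|(n-D)^2\log\log T\big)$ rounds, each of cost $\cO\big(n(\log n+\cT_m)+D(n-D)\cT_m\big)$, and the remaining work is $\cO(nT)$.
\end{enumerate}
Here $\cB$ is the set of bases, $\cT_m$ is the cost of an oracle call, and $\Delta_e$ is the smallest loss incurred by exchanging $e$ into $B^*$.
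These bounds concern a fixed instance as $T$ grows.
Most of the work lies in (I).

\paragraph{Contributions}
We give a new proof of (I)--(III) that uses only the matroid axioms, the optimality of greedy, and Hoeffding's inequality.
\begin{enumerate}
\item We prove (I) in a few lines, with $\cO(1)$ in place of $\cO(\log\log T)$ (Theorem~\ref{th:sub}).
The leader is empirically at least as good as its neighbors, so a well-sampled neighbor cannot have a much larger index.
A suboptimal leader does have a neighbor whose index is clearly larger.
The algorithm is thus obliged to play a poorly sampled element, which it can only do a limited number of times.
\item We deduce (II) and (III) as finite-time bounds that hold on almost every trajectory (Theorem~\ref{th:regret} and Corollary~\ref{cor:time}).
\item One further count removes the factor $|\cB|$ (Lemma~\ref{lem:total}). Delage and Gaudel observed in experiments that their constant is a large overestimate, and left a finer analysis open.
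\end{enumerate}

Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:background} fixes the model.
Section~\ref{sec:maub} recalls \maub{}.
Section~\ref{sec:analysis} contains the analysis, whose proofs are completed in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{Unimodal Bandit}
Forced plays of the leader and the use of a local time in the index come from \texttt{OSUB} \citep{cp}, whose analysis \citet{dg} adapt.
They first discard the rounds with a wrong neighborhood, and split the others according to how often the best neighbor has been played.
The rounds where it has been played rarely are then sent to three sets of bad rounds, by a two-case map that goes back in time and has bounded fibers.
Most of these sets are controlled by a concentration inequality at stopping times.
Our proof compares each neighbor with the leader instead, and needs neither the best neighbor, nor the map, nor that inequality.

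\citet{trinh} bound by a constant, arm by arm, the time that unimodal Thompson sampling spends at suboptimal leaders.
\citet{saber} obtain a concise analysis of \texttt{IMED-UB} from deterministic inequalities between numbers of pulls.
Both proofs rely on their own sampling rules.

\paragraph{Regret and Oracle Calls in Matroids}
Table~\ref{tab:results} lists the known guarantees.
\citet{nd} already achieve finitely many expected queries with a different algorithm, \texttt{ECR-KL}, which tests a stored certificate and repairs it from fresh samples.
For Bernoulli rewards their guarantees are stronger than those of \maub{}: the query bound is free of gaps, tied means are allowed, and the regret coefficient is optimal.
Their analysis has to control the tests, the repairs and the number of rebuilds.
For \maub{} itself, they quote the bound $\cO(\log\log T)$.

\paragraph{Counting Undersampled Arms}
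Our tools are familiar in best-arm identification.
Charging rounds to undersampled arms appears in the analysis of \texttt{LUCB} \citep{lucb} and, under unimodality, in \citet{poiani}.
Summarizing the noise by one random variable and then arguing deterministically is the method of \citet{qin} and \citet{jourdan}.
The latter also note (their Lemma~17) that a well-sampled empirical leader is the best of the well-sampled arms; Lemma~\ref{lem:total} uses the matroid version of this remark.
The additive slack $\eps$ in our confidence bound is as in \citet[Chapter~8]{ls}.
What we add is the observation that these tools suffice for \maub{}, despite its local times and changing neighborhoods.

\begin{table}[t]
\centering
\caption{Expected regret and oracle use. The constant $C$, given in~\eqref{eq:C}, does not depend on $T$. ``Optimal'' refers to Bernoulli rewards.}
\label{tab:results}
\small
\begin{tabular}{@{}lll@{}}
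\toprule
 & Coefficient of $\log T$ & Oracle use\\
\midrule
\texttt{OMM} \citep{kveton} & $\cO(n-D)$ times an inverse gap & $\cO(nT)$ calls\\
\texttt{KL-OSM} \citep{talebi} & optimal & $\cO(nT)$ calls\\
\texttt{ECR-KL} \citep{nd} & optimal & $\cO(n^2\log(D+1))$ calls\\
\maub{} \citep{dg} & $\sum_{e\notin B^*}8/\Delta_e$ & $\cO(|\cB|(n-D)^2\log\log T)$ rounds\\
\maub{} (this analysis) & $\sum_{e\notin B^*}(2+o(1))/\Delta_e$ & at most $8C$ rounds\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
\label{sec:background}

We mostly keep the notation of \citet{dg}. In particular, $B-x+y$ means $(B\setminus\{x\})\cup\{y\}$, and $w_B=\sum_{e\in B}w_e$ for any vector $\vw$.

\paragraph{Matroids}
A matroid is a finite set $E$ with a nonempty family $\cI$ of \emph{independent} subsets.
This family is closed under taking subsets and satisfies \emph{augmentation}: if $I,J\in\cI$ and $|I|<|J|$, then $I\cup\{e\}\in\cI$ for some $e\in J\setminus I$.
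The maximal independent sets are the \emph{bases}, and they share a size $D$.
The greedy algorithm returns a basis of maximum weight in time $\cO(n(\log n+\cT_m))$, where $n=|E|$ \citep{edmonds}.
We assume that each element lies in some basis, as the initialization of \maub{} requires, and that $1\le D<n$, since otherwise there is nothing to learn.

\paragraph{Combinatorial Semi-Bandit Setting}
The reward vectors $(X_e(t))_{e\in E}$ are i.i.d.\ over time, with positive and pairwise distinct means $\mu_e$.
Their coordinates may be dependent.
In round $t$ the learner chooses a basis $P(t)$ from its past observations, and then sees $X_e(t)$ for $e\in P(t)$.
With $B^*$ the basis of largest mean, set
\[
R(T)=\sum_{t=1}^T(\mu_{B^*}-\mu_{P(t)}),\qquad
\Delta_{\max}=\max_{B\in\cB}(\mu_{B^*}-\mu_B),\qquad
\delta=\min\Big\{1,\ \min_{x\ne y}|\mu_x-\mu_y|\Big\}.
\]

Delage and Gaudel apply Hoeffding's inequality in its form for rewards in $[0,1]$.
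We make this hypothesis explicit by assuming $\EE\exp(\lambda(X_e(t)-\mu_e))\le\exp(\lambda^2/8)$ for all real $\lambda$.
It covers rewards in $[0,1]$ and Gaussian rewards of standard deviation at most $1/2$; Remark~\ref{rem:noise} weakens it.
Since $P(t)$ is chosen before the rewards of round $t$ are drawn, the successive observations of an element $e$ are i.i.d.\ (extend them by independent copies if there are finitely many).
The mean $\hmu_{e,k}$ of the first $k$ of them thus satisfies Hoeffding's inequality \citep[Corollary~5.5]{ls}:
\begin{equation}
\label{eq:hoeffding}
\PP\big(|\hmu_{e,k}-\mu_e|>a\big)\le 2\exp(-2ka^2)\qquad(a>0).
\end{equation}

\section{Unimodal Approach to Matroid Bandits}
\label{sec:maub}

\subsection{Unimodality}

Given weights $\vw$, a basis $B$ and $e\notin B$, let $\sigma_{B,\vw}(e)$ be the lightest $x\in B$ for which $B-x+e$ is a basis.
Such an $x$ exists, by augmenting $\{e\}$ from $B$.
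The \emph{neighborhood} of $B$ is
\[
\cN_{B,\vw}=\{B-\sigma_{B,\vw}(e)+e:\ e\notin B\}.
\]
It is found by sorting $B$ and making at most $D(n-D)$ oracle calls.
We abbreviate $\sigma_B=\sigma_{B,\vmu}$ and $\sigma=\sigma_{B^*}$.
For $e\notin B^*$, let $\Delta_e=\mu_{\sigma(e)}-\mu_e$.
As $B^*$ is optimal and the means are distinct, $\Delta_e\ge\delta$.

The next lemma is a form of the classical fact that locally optimal bases are optimal. We prove it by the usual argument for the greedy algorithm.

\begin{lemma}[Unimodality]
\label{lem:uni}
If $B\ne B'$ are bases with $\mu_{B'}\ge\mu_B$, then some $y\in B'\setminus B$ has $\mu_y>\mu_{\sigma_B(y)}$. In particular, $B^*$ is unique.
\end{lemma}

\begin{proof}
List $B$ as $x_1,\dots,x_D$ and $B'$ as $y_1,\dots,y_D$, by decreasing mean.
Some $i$ has $\mu_{y_i}>\mu_{x_i}$, since otherwise the two lists would have the same means and hence be equal.
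Augment $\{x_1,\dots,x_{i-1}\}$ by an element $y$ of $\{y_1,\dots,y_i\}$.
Then $\mu_y>\mu_{x_i}$, so $y\notin B$.
Augmenting further from $B$ gives a basis $B-x_j+y$ with $j\ge i$.
Hence $\mu_{\sigma_B(y)}\le\mu_{x_j}<\mu_y$.
\end{proof}

\subsection{\maub{}}

\begin{definition}[Statistics]
In round $t$, let $N_e\ge1$ and $\hmu_e$ be the number and the mean of the observations of $e$ made before that round.
Let $L=L(t)$ be the leader after the update of round $t$, and let $\ell=|\{1\le s\le t:L(s)=L(t)\}|$ be its \emph{local time}.
The \emph{bonus} and the \emph{index} of $e$ are
\[
b_e=\sqrt{2\log\ell/N_e},\qquad \bmu_e=\hmu_e+b_e.
\]
\end{definition}

Algorithm~\ref{alg:maub} restates \maub{}. Its period is $p=n-D+1$, so that $2\le p\le n$.
Ties may be broken by any rule.
As in \citet{dg}, rounds are numbered from the end of the initialization, which takes at most $n$ plays and $n+1$ greedy calls.

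\begin{algorithm}[ht]
\caption{\maub{} \citep{dg}}
\label{alg:maub}
\begin{algorithmic}[1]
\State Observe each element at least once; $L\gets\mathrm{greedy}(\vhmu)$; $\cN\gets\cN_{L,\vhmu}$
\For{$t=1,2,\dots$}
  \If{$\hmu_B>\hmu_L$ for some $B\in\cN$}
    \State $L\gets\mathrm{greedy}(\vhmu)$; $\cN\gets\cN_{L,\vhmu}$ \Comment{\emph{leader change}}
  \ElsIf{the ranking of the elements of $L$ by $\vhmu$ has changed}
    \State $\cN\gets\cN_{L,\vhmu}$ \Comment{\emph{reordering}}
  \EndIf
  \If{$\ell\equiv1\pmod p$}
    \State play $L$ \Comment{\emph{forced} round}
  \Else
    \State play a basis $B\in\{L\}\cup\cN$ that maximizes $\bmu_B$ \Comment{\emph{free} round}
  \EndIf
  \State update $N_e$ and $\hmu_e$ for the elements played
\EndFor
\end{algorithmic}
\end{algorithm}

Within the loop, only leader changes and reorderings use the oracle, and neither occurs in round~$1$.
The index of a neighbor $L-x+e$ exceeds that of $L$ by $\bmu_e-\bmu_x$.

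\section{Theoretical Analysis}
\label{sec:analysis}

We bound the regret first, and then the running time.

\subsection{Regret Upper-bound}

Fix $0<\eps\le\delta/8$ and put $h_0=\lceil4\eps^{-2}\log(8p/\eps^2)\rceil$.
Let $H$ be the least integer $h\ge h_0$ such that
\begin{equation}
\label{eq:H}
|\hmu_{e,k}-\mu_e|\le\eps+\sqrt{2\log h/k}\qquad\text{for all $e\in E$ and $k\ge1$.}
\end{equation}
The variable $H$ depends on the whole trajectory and is used only in the analysis.
An element is \emph{settled} in a round if $N_e\ge H$, and a basis is settled if all its elements are.
A settled element stays settled.
All our counts rest on one fact:
\begin{equation}
\label{eq:budget}
\text{each element is played in at most $H-1$ rounds while it is unsettled.}
\end{equation}

\begin{lemma}[Concentration, proof in App.~\ref{app:conc}]
\label{lem:conc}
We have $\EE H\le h_0+2n^{1/3}$. Moreover, in every round:
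\begin{enumerate}[label=(\alph*)]
\item each settled $e$ has $|\hmu_e-\mu_e|\le2\eps$, so $\vhmu$ and $\vmu$ rank the settled elements in the same strict order;
\item if $H\le\ell\le2pH$, then every $e$ has $\bmu_e\ge\mu_e-\eps$, and every settled $e$ has $b_e\le\eps$.
\end{enumerate}
\end{lemma}

The bound on $\EE H$ is the only probabilistic step. From now on we fix a trajectory with $H<\infty$.
Call a round \emph{clean} if its leader is settled and no reordering occurs in it.

\begin{lemma}[Correct neighborhood, proof in App.~\ref{app:clean}]
\label{lem:clean}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In a clean round, $\cN=\cN_{L,\vmu}$, and $\hmu_e\le\hmu_{\sigma_L(e)}$ for all $e\notin L$.
\item If a reordering occurs in round $t$, then $L(t-1)=L(t)$ is unsettled in round $t-1$.
\item Every round with $\ell>pH$ is clean.
\end{enumerate}
\end{lemma}

We can now state the main step. Between local times $pH$ and $2pH$, each free round of a suboptimal leader must play an unsettled element, and there are more such rounds than~\eqref{eq:budget} allows.

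\begin{theorem}[Suboptimal leaders, proof in App.~\ref{app:sub}]
\label{th:sub}
Over the whole run, each basis $B\ne B^*$ is the leader in fewer than $2pH$ rounds, and hence in at most $2p\,\EE H<\infty$ rounds in expectation.
\end{theorem}

This proves (I).
Call a round \emph{transient} unless it is clean and led by $B^*$.
By Theorem~\ref{th:sub} and Lemma~\ref{lem:clean}(c), at most $2pH|\cB|$ rounds are transient.
That bound already suffices for (II) and (III). The next lemma serves only to remove the factor $|\cB|$.

\begin{lemma}[Transient rounds, proof in App.~\ref{app:sub}]
\label{lem:total}
At most $4pnH$ rounds are transient.
\end{lemma}

Let $C$ be the value of $pn\,\EE H$ for $\eps=\delta/8$. By Lemma~\ref{lem:conc}, with an absolute implied constant,
\begin{equation}
\label{eq:C}
C=\cO\Big(n(n-D)\big(\delta^{-2}\log(n/\delta)+n^{1/3}\big)\Big).
\end{equation}
In the rounds that are not transient, the usual \texttt{UCB} count \citep{auer} applies and gives (II).

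\begin{theorem}[Regret, proof in App.~\ref{app:regret}]
\label{th:regret}
Almost surely, for all $T\ge1$,
\begin{equation}
\label{eq:regret}
R(T)\le\sum_{e\notin B^*}\frac{2\Delta_e\log T}{(\Delta_e-4\eps)^2}+5pnH\Delta_{\max}.
\end{equation}
Consequently,
\[
\EE R(T)\le\sum_{e\notin B^*}\frac{8\log T}{\mu_{\sigma(e)}-\mu_e}+5C\Delta_{\max}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\EE R(T)}{\log T}\le\sum_{e\notin B^*}\frac{2}{\Delta_e}.
\]
\end{theorem}

\subsection{Time Complexity}

Following \citet{dg}, we charge each leader change to an adjacent round with a suboptimal leader. This gives (III), with the constant $C$ in place of $|\cB|(n-D)^2\log\log T$.

\begin{corollary}
\label{cor:time}
Over the whole run, \maub{} uses the oracle in at most $8pnH$ rounds, and hence in at most $8C$ rounds in expectation.
Its expected running time up to round $T$ is
\[
\cO\Big(nT+C\big[n(\log n+\cT_m)+D(n-D)\cT_m\big]\Big).
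\]
\end{corollary}

\begin{proof}
A round with a reordering is transient.
A leader change in round $t$ selects a basis that is empirically strictly better than $L(t-1)$.
Then $L(t)\ne L(t-1)$, so round $t-1$ or round $t$ is transient.
Lemma~\ref{lem:total} now gives the first claim.

Each of these rounds makes at most one greedy call and one neighborhood computation, whose cost is the term in brackets.
The initialization costs $\cO(n)$ times that term, and $n\le C$.
All other work is $\cO(n)$ per round.
Indeed, each neighbor is stored as an exchanged pair, and the stored ranking of $L$ is checked in one pass.
The local times can be kept in a binary trie indexed by the indicator vectors of past leaders.
\end{proof}

\section{Discussion and Perspectives}

The guarantees of \maub{} follow from one random threshold and from counting the plays of elements that have not reached it.
The proof shows that neither $\log\log T$ nor $|\cB|$ is needed in the bounds, and that \maub{} almost surely stops calling the oracle.
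This agrees with the small numbers of greedy calls reported by \citet{dg} on matroids with very many bases.

Like theirs, our analysis assumes distinct element means.
The constant $C$ depends on the smallest gap between any two of them, including pairs whose order does not affect the regret.
We do not know the best dependence on $n$ and on the gaps for this algorithm.

\appendix

\section{Concentration Inequality}
\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $h\ge h_0$, so that $h\ge\eps^{-2}$. By~\eqref{eq:hoeffding} and a union bound over $e$ and $k$,
\[
\PP(H>h)\le2n\sum_{k\ge1}\exp(-2k\eps^2-4\log h)\le\frac{n}{\eps^2h^4}\le\frac{n}{h^3}.
\]
Hence $\EE H\le h_0+\int_0^\infty\min\{1,n/u^3\}\,du\le h_0+2n^{1/3}$.

Since $H\ge h_0$ and $\log u\le u$, we have
\[
\log(2pH)=\log(8p/\eps^2)+\log(\eps^2H/4)\le\eps^2H/2.
\]
So $\sqrt{2\log(2pH)/N_e}\le\eps$ whenever $e$ is settled.
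This gives the bound on $b_e$ in (b).
Together with~\eqref{eq:H} it gives $|\hmu_e-\mu_e|\le2\eps$, and (a) follows because $4\eps<\delta$.
Finally, if $\ell\ge H$, then~\eqref{eq:H} gives $\mu_e\le\hmu_e+\eps+b_e$ for every $e$.
\end{proof}

\begin{remark}
\label{rem:noise}
Suppose only that $\EE\exp(\lambda(X_e(t)-\mu_e))\le\exp(\lambda^2/2)$, so that the exponent in~\eqref{eq:hoeffding} becomes $-ka^2/2$.
Keeping the cross term of the square in the same union bound gives
$\PP(H>h)\le4n\eps^{-2}h^{-1}\exp(-\eps\sqrt{2\log h})$.
Comparing the sum with an integral yields $\EE H\le h_0+4n\eps^{-4}$.
All the results hold with the corresponding larger value of $C$.
\end{remark}

\section{Correct Neighborhood}
\label{app:clean}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
(a) The stored neighborhood depends only on $L$ and on the ranking of its elements, and it is recomputed whenever either changes.
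As $L$ is settled, this ranking is the true one by Lemma~\ref{lem:conc}(a), so $\cN=\cN_{L,\vmu}$.
There is no reordering, so either $L$ has just been returned by greedy, or it has just passed the test against this same $\cN$.
In both cases $\hmu_B\le\hmu_L$ for all $B\in\cN$, which is the stated inequality.

(b) A reordering keeps the leader.
Had this leader been settled in round $t-1$, its ranking would be the true one in both rounds, and so would not have changed.

(c) A leader is played at its local times $1,p+1,\dots,(H-1)p+1$, which are all smaller than $pH$.
It is therefore settled whenever $\ell\ge pH$.
By (b), no reordering occurs when $\ell>pH$.
\end{proof}

\section{Suboptimal Arms}
\label{app:sub}

\begin{proof}[Proof of Theorem~\ref{th:sub}]
Suppose that $B\ne B^*$ leads at least $2pH$ rounds.
Exactly $(p-1)H$ of its rounds with $pH<\ell\le2pH$ are free.
Consider one of them. It is clean by Lemma~\ref{lem:clean}(c), so $B$ is settled and $\cN=\cN_{B,\vmu}$.

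Lemma~\ref{lem:uni} with $B'=B^*$ gives $y\notin B$ with $\mu_y-\mu_{\sigma_B(y)}\ge\delta\ge8\eps$.
By Lemma~\ref{lem:conc}, the index of the corresponding neighbor exceeds that of $B$ by
\[
\bmu_y-\bmu_{\sigma_B(y)}\ge(\mu_y-\eps)-(\mu_{\sigma_B(y)}+3\eps)\ge4\eps.
\]
For a settled $e\notin B$, Lemmas~\ref{lem:clean}(a) and~\ref{lem:conc}(b) show that the excess is only
\[
\bmu_e-\bmu_{\sigma_B(e)}\le(\hmu_e-\hmu_{\sigma_B(e)})+b_e\le\eps.
\]
The basis played is thus a neighbor that brings in an unsettled element of $E\setminus B$.
As $|E\setminus B|=p-1$, \eqref{eq:budget} allows at most $(p-1)(H-1)$ such rounds. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Charge each round with an unsettled leader to the latest forced round, up to and including it, that has the same leader.
That leader was unsettled then too, so the forced round played an unsettled element.
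By~\eqref{eq:budget}, at most $nH$ rounds are charged, each at most $p$ times.
So at most $pnH$ rounds have an unsettled leader.
By Lemma~\ref{lem:clean}(b), at most $2pnH$ rounds are not clean.

In a clean round, $L$ is the unique settled basis of largest mean.
Otherwise Lemma~\ref{lem:uni} would give a settled $y\notin L$ with $\mu_y>\mu_{\sigma_L(y)}$, contradicting Lemmas~\ref{lem:conc}(a) and~\ref{lem:clean}(a).
Thus $L$ is determined by the set of settled elements.
This set only grows, and in clean rounds its size lies between $D$ and $n$.
Hence at most $p\le n$ different bases ever lead a clean round.
By Theorem~\ref{th:sub}, the suboptimal ones among them lead at most $2pnH$ rounds in total.
\end{proof}

\section{Regret}
\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
By Lemma~\ref{lem:total} and~\eqref{eq:budget}, at most $5pnH$ rounds are transient or play an unsettled element.
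Each costs at most $\Delta_{\max}$.

Any other round $t\le T$ with positive regret is free and plays $B^*-\sigma(e)+e$ for some $e\notin B^*$, with both $e$ and $\sigma(e)$ settled.
It costs $\Delta_e$. By Lemma~\ref{lem:conc}(a) and the choice of the basis played,
\[
\mu_e+2\eps+b_e\ \ge\ \bmu_e\ \ge\ \bmu_{\sigma(e)}\ \ge\ \mu_{\sigma(e)}-2\eps.
\]
Hence $b_e\ge\Delta_e-4\eps>0$, and since $\ell\le T$,
\[
N_e\le\frac{2\log T}{(\Delta_e-4\eps)^2}.
\]
The positive integer $N_e$ increases after each such round, so the right-hand side also bounds the number of these rounds for the element $e$.
Summing over $e$ proves~\eqref{eq:regret}.

Now take expectations.
The choice $\eps=\delta/8$ gives the first consequence, because $\Delta_e-4\eps\ge\Delta_e/2$.
For the second, divide by $\log T$, let $T\to\infty$, and then let $\eps\to0$.
\end{proof}

\end{document}
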